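# Short Proofs of Limit Theorems for Additive Learning Models

Claude

*Autonomous unpublished manuscript*

Norman (1970) showed that the stationary distributions of a recurrent additive learning model with a smooth, positively sloped response function are approximately normal when the steps are small. A short, self-contained proof is given that uses no moments of these distributions. It requires only increments of finite variance and a nondecreasing response function with a positive derivative at the equilibrium point. Elementary proofs are also given, for increments of finite variance and nonzero mean, of the recurrence classification, of the formula for the response frequency in the recurrent case, and of the existence of a stationary distribution in that case when the response function is continuous.

## 1. Introduction

A subject chooses repeatedly between two responses, $A_0$ and $A_1$. In an additive learning model the subject's state on trial $n$ is a real number $L_n$, and $A_1$ is chosen with probability $p_n=p(L_n)$, where $p$ runs from 0 at $-\infty$ to 1 at $+\infty$. Response $A_i$ is followed by a random change of state with distribution $Q_i$ and mean $m_i$. The standard example is Luce's (1959) beta model, in which $p$ is logistic.

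Norman (1970) studied these models when the $Q_i$ have moment generating functions. His main new result, Theorem 6, concerns the recurrent case $m_0>0>m_1$, with $p$ smooth and $p'>0$. If all increments are multiplied by a small number $\theta$, the stationary distributions are approximately normal, with variance proportional to $\theta$, about the point $\Lambda$ of zero drift. His proof bounds exponential moments of the process and transfers the bounds to stationary distributions. It then expands second and fourth moments to obtain $E[(L_n-\Lambda)^2]=O(\theta)$, and refers to Norman and Graham (1968) for normality.

Recent work on stochastic approximation also passes through moment estimates. Chen, Mou, and Maguluri (2021) and Wang et al. (2026) obtain Gaussian limits under contraction or strong convexity conditions that a bounded drift cannot satisfy. Wang et al. use Stein's method and also bound the error. Closest to the present setting is the quantile recursion of Wei, Li, Chen, and Wu (2025), an additive model in which the $Q_i$ are point masses. They treat rational quantile levels by bounding a moment generating function and then analyzing a characteristic function.

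In Sec. 6 we prove Norman's Theorem 6, under weaker hypotheses, with none of these estimates. We expand the stationarity equation once, for bounded test functions. The test function $\arctan$ gives tightness, and test functions of compact support identify the limit. The moment bound is not being used implicitly, for under our hypotheses the stationary variance can be infinite. The proof depends only on Sec. 2 and may be read first. It gives no rate of convergence.

The tools are known. The expansion is the one Röllin (2008) used for two identically distributed variables, and the differential equation is Stein's (1972). Deducing tightness of stationary distributions from a drift inequality is standard (e.g., Bianchi, Hachem, and Salim, 2016, Proposition 8.7). The simplification lies in the choice of test functions, which lets the monotonicity of $p$ replace all control of moments.

Sections 3–5 treat the other results announced in Norman's abstract. In Sec. 3 we prove his Theorem 1, the recurrence classification that Lamperti and Suppes (1960) found for the beta model. Their idea of comparison with ordinary random walks, together with a count of visits, replaces Norman's exponential bounds, supermartingale, and conditional Borel–Cantelli lemma. In Secs. 4 and 5 a single quadratic inequality yields both Holman's (1969) frequency formula (Norman's Theorem 3) and the existence assertion of Norman's Theorem 5. We neither use nor reprove his Theorems 2 and 4 or the exponential bound in his Theorem 5.

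## 2. Assumptions

Let $X_n=i$ when $A_i$ is chosen on trial $n$. Put $\Delta L_n=L_{n+1}-L_n$ and $q=1-p$. The following conditions are in force throughout.

**A.** The probability distributions $Q_0,Q_1$ on the real line have finite moments $m_i=\int x\,Q_i(dx)$ and $s_i=\int x^2\,Q_i(dx)$. We write $s=\max(s_0,s_1)$.

**B.** The function $p$ is measurable, with limits 0 at $-\infty$ and 1 at $+\infty$. On each bounded interval, both $p$ and $q$ have positive lower bounds.

**C.** Given $L_n$ and the earlier trials, $X_n=1$ with probability $p(L_n)$. Given $X_n$ as well, $\Delta L_n$ has distribution $Q_{X_n}$.

Conditions B and C are Norman's, and A is weaker than his. The Markov process $\{L_n\}$ has drift
$$w(x)=E[\Delta L_n\mid L_n=x]=m_1p(x)+m_0q(x).$$
When $m_0>0>m_1$ we put $\rho=m_0/(m_0-m_1)$, so that
$$w=(m_0-m_1)(\rho-p).\tag{1}$$
In Secs. 3–5 the initial state is an arbitrary constant $L$, shown as a subscript when needed.

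## 3. Recurrence

This section uses only the first moments in A. Let $g_i(L)=P_L(p_n\to i)$. By B, $g_1(L)$ and $g_0(L)$ are the probabilities that $L_n\to\infty$ and $L_n\to-\infty$. Changing the sign of the state and exchanging the responses preserves A–C and replaces $(m_0,m_1)$ by $(-m_1,-m_0)$. We call this *reflection*. Let $\tau_y=\inf\{n:L_n\ge y\}$.

**Lemma 1.** a. *If $m_1<0$, then $g_1\equiv0$.*

b. *If $m_1>0$, then $g_1(L)\to1$ as $L\to\infty$.*

**Lemma 2.** *Let at least one $m_i$ be positive. For all $L$ and $y$, $P_L(\tau_y<\infty)>0$, and $L_n\to-\infty$ almost surely (a.s.) on $\{\tau_y=\infty\}$.*

*Proof of Lemma 1.* Since C determines the law of the process, we may construct it as follows. Take independent variables $U_n$, uniform on $(0,1)$, and $Y_{i,n}$, with distribution $Q_i$. Let $X_n=1$ exactly when $U_n\le p(L_n)$, and let $\Delta L_n=Y_{X_n,n}$.

Choose $\eta>0$ so small that $R_n=|Y_{1,n}-Y_{0,n}|\,1_{\{U_n>1-\eta\}}$ has mean less than $|m_1|$. Choose $c$ so that $p\ge1-\eta$ on $[c,\infty)$. Then
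$$Y_{1,n}-R_n\le\Delta L_n\le Y_{1,n}+R_n\quad\text{whenever }L_n\ge c.$$
Each bound is an independent, identically distributed sequence whose mean has the sign of $m_1$. We apply the strong law of large numbers.

If $m_1<0$, the partial sums of the upper bounds tend to $-\infty$ a.s., so $L_n$ cannot stay in $[c,\infty)$ from some trial on.

If $m_1>0$, the partial sums $S_n$ of the lower bounds tend to $\infty$ a.s., so $W=\inf_{n\ge0}S_n$ is finite (here $S_0=0$). When $L+W\ge c$, induction gives $L_{n+1}\ge L+S_n\ge c$ for all $n$. Hence $g_1(L)\ge P(W\ge c-L)\to1$. Q.E.D.

*Proof of Lemma 2.* For some $i$ and some $d>0$ we have $Q_i([d,\infty))>0$. Fix $x<y$ and an integer $k\ge(y-x)/d$. By B there is a $\delta>0$ such that, from every state in $[x,y)$, an increment of at least $d$ has probability at least $\delta$. From such a state the process therefore reaches $[y,\infty)$ within $k$ steps with probability at least $\delta^k$. As $x$ is arbitrary, this gives the first assertion. It also gives
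$$\delta^k\sum_nP(\tau_y>n,\ L_n\ge x)\le\sum_nP(n<\tau_y\le n+k)\le k.$$
So, a.s. on $\{\tau_y=\infty\}$, only finitely many $L_n$ are at least $x$. Let $x\to-\infty$ through the integers. Q.E.D.

**Theorem 1.** *The following hold for every initial state $L$.*

a. *When both means are positive, $p_n\to1$ a.s.*

b. *When both means are negative, $p_n\to0$ a.s.*

c. *When $m_0<0<m_1$, the probabilities $g_0(L)$ and $g_1(L)$ are positive and sum to 1. Moreover $g_0$ tends to 1 at $-\infty$, and $g_1$ tends to 1 at $+\infty$.*

d. *When $m_0>0>m_1$, the upper and lower limits of $p_n$ are a.s. 1 and 0.*

*Proof.* Let $m_1>0$. By the strong Markov property,
$$g_1(L)\ge P_L(\tau_y<\infty)\inf_{x\ge y}g_1(x).$$
The first factor is positive and at least $1-g_0(L)$, by Lemma 2. The second tends to 1 as $y\to\infty$, by Lemma 1b. Thus $g_1>0$ and $g_0+g_1=1$. With Lemma 1b and reflection, this proves c.

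Now let $m_0>0$. The reflection of Lemma 1a gives $g_0\equiv0$. If $m_1>0$ as well, then $g_1\equiv1$. This is a, and b is its reflection. Whatever the value of $m_1$, Lemma 2 shows that every $\tau_y$ is a.s. finite, so $\limsup L_n=\infty$ a.s. This statement and its reflection give d. Q.E.D.

## 4. Asymptotic Response Frequencies

**Lemma 3.** *If $m_0>0>m_1$, there are positive constants $C,\gamma$ such that, for all $n$,*
$$E[L_{n+1}^2]+\gamma\sum_{j=1}^nE|L_j|\le L^2+Cn.$$

*Proof.* The drift $w$ is bounded, with limits $m_0>0$ at $-\infty$ and $m_1<0$ at $+\infty$. Hence, for suitable $C$ and $\gamma$,
$$E[L_{j+1}^2-L_j^2\mid L_j]\le2L_jw(L_j)+s\le C-\gamma|L_j|.$$
Take expectations and sum. Q.E.D.

**Theorem 2.** *If $m_0>0>m_1$, the averages $n^{-1}\sum_{j\le n}p_j$ and $n^{-1}\sum_{j\le n}X_j$ both tend to $\rho$ a.s.*

*Proof.* By (1),
$$(m_0-m_1)\sum_{j=1}^n(\rho-p_j)=L_{n+1}-L-\sum_{j=1}^n[\Delta L_j-w(L_j)].$$
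The terms of the last sum are orthogonal by C, and their second moments are at most $s$. By Lemma 3, the right side therefore has second moment $O(n)$. So does $\sum_{j\le n}(X_j-p_j)$, again by orthogonality.

If $V_n$ is either average, it follows that $E[(V_n-\rho)^2]=O(1/n)$. We finish with Rajchman's classical passage to squares. The sum $\sum_k(V_{k^2}-\rho)^2$ has finite expectation, so $V_{k^2}\to\rho$ a.s. Since the terms being averaged lie in $[0,1]$, we have $|V_n-V_{k^2}|\le2/k$ for $k^2\le n<(k+1)^2$. Q.E.D.

## 5. Stationary Probability Distributions

Like Norman, we use the averaging method of Krylov and Bogolyubov. Lemma 3 supplies the tightness.

**Theorem 3.** *If $m_0>0>m_1$ and $p$ is continuous, then $\{L_n\}$ has a stationary probability distribution.*

*Proof.* Let $\nu_n$ be the average of the distributions of $L_1,\dots,L_n$. By Lemma 3, $\int|x|\,\nu_n(dx)$ is bounded, so a subsequence converges weakly to a probability distribution $\mu$. If $f$ is bounded and continuous, so is
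$$Kf(x)=p(x)\int f(x+y)\,Q_1(dy)+q(x)\int f(x+y)\,Q_0(dy).$$
Since $\int(Kf-f)\,d\nu_n=(E[f(L_{n+1})]-f(L))/n\to0$, we obtain $\int Kf\,d\mu=\int f\,d\mu$. Thus $\mu$ is stationary. Q.E.D.

## 6. Learning by Small Steps

The model with *learning rate* $\theta>0$ has the same function $p$, but its increment after $A_i$ is $\theta$ times a variable with distribution $Q_i$.

**Theorem 4.** *Let $m_0>0>m_1$. Suppose that $p$ is nondecreasing, and that $p(\Lambda)=\rho$ at a point $\Lambda$ where $p$ is differentiable with $p'(\Lambda)>0$. For each small $\theta$, let $L_1^\theta$ have any stationary distribution of the model with learning rate $\theta$. Then, as $\theta\to0$, the distribution of $(L_1^\theta-\Lambda)/\sqrt\theta$ converges weakly to the normal distribution with mean 0 and variance*
$$\sigma^2=\frac{s_1\rho+s_0(1-\rho)}{2(m_0-m_1)\,p'(\Lambda)}.$$

Norman assumes that $p$ has two bounded derivatives and that $p'>0$ everywhere, so his Theorem 6 is a special case.

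Put $\epsilon=\sqrt\theta$, $Z=(L_1^\theta-\Lambda)/\epsilon$, and $\xi=\Delta L_1^\theta/\theta$. Stationarity says that $Z+\epsilon\xi$ and $Z$ have the same distribution. By C and (1),
$$E[\xi\mid Z]=-\epsilon\,b_\epsilon(Z),\qquad E[\xi^2\mid Z]=2a_\epsilon(Z),\tag{2}$$
where
$$b_\epsilon(z)=(m_0-m_1)\frac{p(\Lambda+\epsilon z)-\rho}{\epsilon},\qquad a_\epsilon(z)=\frac{s_1p(\Lambda+\epsilon z)+s_0q(\Lambda+\epsilon z)}2.$$
Let $\kappa=(m_0-m_1)p'(\Lambda)>0$. By differentiability at $\Lambda$,
$$b_\epsilon(z)\to\kappa z,\qquad a_\epsilon(z)\to\kappa\sigma^2,\tag{3}$$
uniformly on bounded intervals as $\epsilon\to0$.

**Lemma 4.** *In this setting, if $f$ is bounded and has a bounded, uniformly continuous derivative, then*
$$E[a_\epsilon(Z)f'(Z)-b_\epsilon(Z)f(Z)]\to0\quad\text{as }\epsilon\to0.$$

*Proof.* For every Lipschitz function $F$,
$$E[F(Z+\epsilon\xi)-F(Z)]=0.\tag{4}$$
For bounded $F$ this is stationarity. In general, truncate $F$ at $\pm k$ and let $k\to\infty$; the differences are dominated by a constant multiple of $|\xi|$.

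Take $F'=f$, and let $\omega$ be the modulus of continuity of $f'$. By Taylor's theorem, the difference in (4) is within $\epsilon^2\xi^2\omega(\epsilon|\xi|)$ of $\epsilon\xi f(Z)+\epsilon^2\xi^2f'(Z)/2$. Taking expectations, using (2), and dividing by $\epsilon^2$, we get
$$\bigl|E[a_\epsilon(Z)f'(Z)-b_\epsilon(Z)f(Z)]\bigr|\le\int x^2\omega(\epsilon|x|)\,(Q_0+Q_1)(dx).$$
The right side tends to 0 by dominated convergence. Q.E.D.

*Proof of Theorem 4.* First take $f=\arctan$, so that $a_\epsilon f'\le s/2$. Since $b_\epsilon$ is nondecreasing and vanishes at 0, the product $b_\epsilon f$ is nonnegative. For $|z|\ge r\ge1$ it is at least $\frac12\min\{b_\epsilon(r),-b_\epsilon(-r)\}$, which tends to $\kappa r/2$. Lemma 4 therefore gives
$$\limsup_{\epsilon\to0}P(|Z|\ge r)\le\frac{s}{\kappa r}.$$
Thus the distributions of $Z$ are tight along every sequence $\epsilon\to0$. It remains to identify an arbitrary subsequential limit $\nu$.

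Let $\varphi$ be the normal density with mean 0 and variance $\sigma^2$. Let $h$ be continuous, with compact support and $\int h\varphi=0$. Then
$$f(z)=\frac1{\varphi(z)}\int_{-\infty}^zh(x)\varphi(x)\,dx$$
also has compact support, is continuously differentiable, and satisfies $f'(z)-zf(z)/\sigma^2=h(z)$. By (3), $a_\epsilon f'-b_\epsilon f\to\kappa\sigma^2h$ uniformly on the line. Lemma 4 now gives $\int h\,d\nu=0$.

So, on the continuous functions of compact support, the linear functional $h\mapsto\int h\,d\nu$ vanishes wherever $h\mapsto\int h\varphi$ does. The first is therefore a multiple of the second. Both come from probability distributions, so $\nu$ has density $\varphi$. Q.E.D.

*Remark.* The estimate $E[(L_1^\theta-\Lambda)^2]=O(\theta)$ can fail under the hypotheses of Theorem 4. Let $p$ be logistic, so that stationary distributions exist by Theorem 3, and let $\int_0^\infty x^3\,Q_1(dx)=\infty$. Write $z_+=\max(z,0)$, and take $F$ with $F'(z)=\min(z_+^2,k)$. By (2) and (4),
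$$E[F(Z+\epsilon\xi)-F(Z)-\epsilon\xi F'(Z)]=\epsilon^2E[b_\epsilon(Z)F'(Z)]\le\epsilon(m_0-m_1)E[Z^2].$$
The integrand on the left is nonnegative by convexity. As $k\to\infty$ it tends to $\frac13(Z+\epsilon\xi)_+^3-\frac13Z_+^3-\epsilon\xi Z_+^2$, whose conditional expectation given $Z$ is infinite. By Fatou's lemma, $E[Z^2]=\infty$ for every $\theta$. Li and Wu (2026) obtain Gaussian limits without stationary moments in a different model.

Finally, $(p(L_1^\theta)-\rho)/\epsilon=b_\epsilon(Z)/(m_0-m_1)$. Under the hypotheses of Theorem 4, it follows from (3) that the stationary response probability is asymptotically normal with mean $\rho$ and variance $\theta\,p'(\Lambda)^2\sigma^2$.

## References

Bianchi, P., Hachem, W., and Salim, A. Constant step stochastic approximations involving differential inclusions: Stability, long-run convergence and applications. arXiv:1612.03831, 2016.

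Chen, Z., Mou, S., and Maguluri, S. T. Stationary behavior of constant stepsize SGD type algorithms: An asymptotic characterization. arXiv:2111.06328, 2021.

Holman, E. W. Asymptotic properties of monotonic learning models. *Journal of Mathematical Psychology*, 1969, **6**, 456–469.

Lamperti, J., and Suppes, P. Some asymptotic properties of Luce's beta learning model. *Psychometrika*, 1960, **25**, 233–241.

Li, X., and Wu, W. B. Gaussian limits for SGD without stationary moments. arXiv:2610.05599, 2026.

Luce, R. D. *Individual choice behavior.* New York: Wiley, 1959.

Norman, M. F. Limit theorems for additive learning models. *Journal of Mathematical Psychology*, 1970, **7**, 1–11.

Norman, M. F., and Graham, N. V. A central limit theorem for families of stochastic processes indexed by a small average step size parameter, and some applications to learning models. *Psychometrika*, 1968, **33**, 441–449.

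Röllin, A. A note on the exchangeability condition in Stein's method. *Statistics and Probability Letters*, 2008, **78**, 1800–1806.

Stein, C. A bound for the error in the normal approximation to the distribution of a sum of dependent random variables. In *Proceedings of the Sixth Berkeley Symposium on Mathematical Statistics and Probability, Vol. II.* Berkeley: University of California Press, 1972. Pp. 583–602.

Wang, Z., Wang, Y., Narang, I., Wang, F., Wang, Y., and Maguluri, S. T. Constant-stepsize stochastic approximation: Finite-time convergence, Gaussian approximation, and tail bounds. arXiv:2602.13960, 2026.

Wei, Z., Li, J., Chen, L., and Wu, W. B. Central limit theorems for stochastic gradient descent quantile estimators. arXiv:2503.02178, 2025.
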